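# Tight Black-Box Gate Bounds for Unitary Reversal of Measurement-Based Quantum Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gates a unitary controller needs to follow a measurement-based diffusion of $n$ qubits backward through all its intermediate ensembles, when preparing the target counts as one gate. For randomized Pauli measurements, we find the worst-case exponent at every time. The cost peaks at $2^{n/3+o(n)}$. We then optimize over target-independent weak measurements of strength $\gamma$ that end near product states. For $0\le c<1/3$ and infidelity $\epsilon\to0$ with $1/\epsilon\le\mathrm{poly}(n)$, the shortest such process that can be followed with $2^{cn}\mathrm{poly}(n)$ gates lasts $(1-3c)\,n\ln 2/(2\gamma\epsilon)$, to leading order. An explicit process with feedback, many-body observables and random unitaries at its two ends attains this value. The lower bounds hold relative to a classical oracle and allow the controller unlimited classical computation. The upper bounds hold for every target. They show that small circuits exist, not that they can be learned efficiently.

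## I. Introduction

A classical diffusion can be reversed by a deterministic flow with the same marginal distributions [1]. Several quantum versions of diffusion models have been developed [2–6]. In the model of Liu, Zhuang, Hou and You [3], weak measurements drive a target state toward a random product state. A learned control Hamiltonian then carries the ensemble back through the same marginals. Their convergence theorem bounds the error of a controller that is assumed to be accurate.

This leaves open how large an accurate controller must be. Some targets need exponentially many gates by any method, so the relevant quantity is the overhead. If a state is easy to prepare, is its diffusion easy to reverse? If not, can the cost be removed by changing the observables or their schedule, as suggested in the outlook of Ref. [3]?

In this work, we answer both questions in the black-box setting (Tab. I). The process of Ref. [3] passes through a barrier of $2^{n/3+o(n)}$ gates. A different target-independent process can lower this barrier only by running longer, and we find the exact exchange rate, including its constant.

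| Forward process | Duration | Gates | Result |
|---|---|---|---|
| Randomized Pauli [3] | past the peak | $2^{n/3+o(n)}$, necessary and sufficient | Theorem 1 |
| Any trivializing process | $(1-3c-\eta)T_0/\epsilon$ | $2^{cn}\mathrm{poly}(n)$ do not suffice | Theorem 2 |
| Staggered measurement | $(1-3c+\eta)T_0/\epsilon$ | $2^{cn}\mathrm{poly}(n)$ suffice | Theorem 3 |

*Tab. I. Worst-case cost of following the intermediate ensembles unitarily with infidelity $\epsilon$, where $\epsilon\to0$ and $1/\epsilon\le\mathrm{poly}(n)$. Here $T_0=n\ln2/(2\gamma)$, and $\eta>0$ and $0\le c<1/3$ are fixed. Lower bounds are relative to an oracle.*

The closest work on the cost of control is by Huang, Zhao and Li [7], who bound the feedback strength as a function of accuracy in fixed dimension. Montanari and Vu [8] give conditional examples of classical distributions that are easy to sample but hard to denoise. Their obstacle is computing the drift, whereas ours persists when classical computation is free.

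The idea that measurement can raise unitary complexity exponentially, up to the cost of amplitude amplification, appears in the "python's lunch" of Brown et al. [9]. Matching query bounds are known for quantum rejection sampling [10] and, by Waddell and Xu [11], for python's lunch decoding with a Haar-random unitary oracle. These bounds do not cover a trained controller, which is chosen after the target and can hard-wire any state without queries. We therefore bound gates and queries together, as Aaronson and Kuperberg did for search with a quantum oracle [12]. Our bound uses a classical oracle and applies to every Kraus operator, which lets us optimize over forward processes.

## II. Forward Quantum Diffusion

### A. Adaptive Weak Measurements

Let $N=2^n$. A *forward process* is specified by its accumulated Kraus operator,

$$
dK_t=\sum_a\Big(L_{a,t}\,dY_{a,t}-\tfrac12L_{a,t}^2\,dt\Big)K_t,\qquad K_0=\mathbb 1,\qquad \sum_aL_{a,t}^2\le\gamma\mathbb 1. \tag{1}
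$$

Here $Y_a$ is the record of detector $a$. The finitely many Hermitian operators $L_{a,t}$ may depend on the past record and on a random seed, but not on the target. We also allow finitely many unitary kicks $K_t\to UK_t$ with the same dependence.

Let $\mathbb E_0$ denote expectation when the $Y_a$ are independent Wiener processes. Under $\mathbb E_0$, the matrix $K_t^\dagger K_t$ is a martingale. A target $\psi$ evolves into $\psi_t=K_t\psi/\|K_t\psi\|$. The physical expectations up to time $t$, for the input $\psi$ and for the maximally mixed input, are

$$
\mathbb E_\psi[\,\cdot\,]=\mathbb E_0\big[\|K_t\psi\|^2\,\cdot\,\big],\qquad 
\mathbb E_*[\,\cdot\,]=\mathbb E_0\big[N^{-1}\mathrm{Tr}(K_t^\dagger K_t)\,\cdot\,\big].
$$

A process of duration $T$ is *trivializing* if the mean infidelity between $\psi_T$ and the nearest pure product state is $o(1)$, uniformly over targets. All asymptotics refer to $n\to\infty$. Our unit of time is

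$$T_0=\frac{n\ln 2}{2\gamma}.$$

### B. Spectrum of the Kraus Operator

Put $A_t=K_t/\sqrt{\mathrm{Tr}\,K_t^\dagger K_t}$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A_t^\dagger A_t$. They sum to one, so $\lambda_i\le1/i$. Our lower bounds depend on the process only through

$$F_t(x)=\mathbb E_*\sum_{i\le 2^x}\lambda_i,\qquad x\ge0 .$$

This is the distribution function of the logarithm of the eigenvalue index. During a trivializing process, its mass moves from $x\approx n$ to $x=o(n)$.

### C. Randomized Pauli Measurement

In the limit of short steps, the process of Ref. [3] has the $3n$ detectors $L_{j\mu}=\sqrt{\gamma/3n}\,\sigma_{\mu,j}$. Set $s=4\gamma t/3n$. Let $S(s)$ be the mean entropy, in bits, of the conditional state of one initially maximally mixed qubit. We show in the Supplemental Material (SM) that

$$
S(s)=\mathbb E\,h_2\Big(\frac1{1+e^{2|X|}}\Big),\qquad X\sim\mathcal N\big((2s,0,0),\,s\mathbb 1_3\big), \tag{2}
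$$

where $h_2$ is the binary entropy. Thus $S$ is continuous, with $S(0)=1$ and $S(\infty)=0$.

## III. Reverse Quantum Diffusion

### A. Gate Cost of Unitary Control

#### 1. Problem Statement

A *circuit of size $G$* applies at most $G$ operations to $|0\cdots0\rangle$ and then discards its ancillas. Each operation is an arbitrary two-qubit gate or a call to a subroutine, possibly controlled or inverted. In upper bounds, the subroutine is any unitary on $\mathrm{poly}(n)$ qubits that maps $|0\cdots0\rangle$ to $\psi\otimes|0\cdots0\rangle$. In lower bounds, it is a query to a Boolean function from which such a unitary can be built efficiently. Define

$$
d_G(\phi)=1-\max_\rho\langle\phi|\rho|\phi\rangle,\qquad e_G(t)=\mathbb E_\psi\,d_G(\psi_t),
$$

where $\rho$ ranges over the outputs of circuits of size $G$.

Consider a controller that starts from a product state and applies unitaries, with total size $G$. It may choose its gates using complete classical descriptions of the target, the record and its current state. Let $p_{\theta,t}$ be its ensemble at time $t$, and let $p_t$ be the law of $\psi_t$. Trace distance dominates infidelity, so their Wasserstein distance satisfies

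$$W_1(p_{\theta,t},p_t)\ge e_G(t).$$

The convergence proof of Ref. [3] bounds the left side at every intermediate time. Any unitary controller certified by that proof therefore needs $e_G(t)$ to be small for all $t$.

Conversely, our upper bounds give, for each trajectory, circuits $C_t$ that approximate $\psi_t$ with the ancillas restored to zero. Applying $C_{t-\delta t}C_t^\dagger$ at each reverse step costs $2G$ gates and takes $\psi_T$ to $C_tC_T^\dagger\psi_T$. Only the approximation errors at $T$ and $t$ enter, so errors do not accumulate.

#### 2. A Hard Target

In the SM we construct a random Boolean function on $O(n)$ bits and an associated *hard target*. With probability $1-2^{-\Omega(n)}$, this target can be prepared exactly with $O(n^2)$ gates and queries. Let $\bar e_G(t)$ be the average of $e_G(t)$ over the function.

**Lemma 1 (Spectral Window Bound).** *Fix $\delta>0$, and suppose that $G\ge1$ and*

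$$\log_2G+\delta n\le x_1\le x_2\le n-2\log_2G-\delta n .$$

*For every forward process and every $t$,*

$$\bar e_G(t)\ge F_t(x_2)-F_t(x_1)-2^{-\Omega(n)},$$

*where the implied constant depends only on $\delta$.*

*Proof sketch.* Consider the eigenvectors with indices between $2^{x_1}$ and $2^{x_2}$. The target's component in their span is too small to amplify with $G$ queries. It is also spread over too many directions to be written into $G$ gates. We encode the target in the biases of the oracle bits and multiply this component by a parameter. A high moment of the overlap achieved by a fixed circuit is then a polynomial in that parameter. Interpolation bounds it strongly enough for a union bound over circuits. The full proof is in SM A.

The window closes when $G\approx2^{n/3}$.

### B. Reversing Randomized Pauli Measurement

**Theorem 1 (Complexity Along the Trajectory).** *For randomized Pauli measurement, let*

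$$c(s)=\min\Big\{S(s),\ \frac{1-S(s)}2\Big\}.$$

*Fix $0<\delta<1$. The following hold uniformly in $t$.*

*(a) For every target, $G=2^{(c(s)+\delta)n}$ gives $e_G(t)\le2^{-\Omega(n)}$.*

*(b) For the hard target, if $c(s)\ge\delta$, then $G=2^{(c(s)-\delta)n}$ gives $\bar e_G(t)\ge1-2^{-\Omega(n)}$.*

*Proof sketch.* The operator $K_t$ is a tensor product, and its spectral weight concentrates on about $2^{nS}$ eigenvalues of size about $2^{-nS}$. Lemma 1 gives (b). For (a), one can write out the $2^{nS}$ relevant amplitudes, or apply $K_t$ to the target by amplitude amplification at cost $2^{n(1-S)/2}$. Rotational symmetry makes both methods work for every target. See SM B.

The exponent peaks at $1/3$ when $S=1/3$, numerically near $s\approx0.52$. At that time, a controller with a smaller exponent produces states nearly orthogonal to the typical states of the true ensemble. Yet this ensemble can be sampled by preparing the target once and measuring it. The stochastic and unitary descriptions of the same marginals thus differ exponentially in cost.

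### C. Reversing an Arbitrary Forward Process

**Theorem 2 (Time–Accuracy–Size Trade-off).** *Fix $0<c<1/3$ and let $G=2^{cn}$. Consider any trivializing process of duration $T\le\mathrm{poly}(n)T_0$, divided into equal steps $\delta t=o(T_0)$. For the hard target,*

$$\sum_{t=0,\delta t,\dots,T-\delta t}\bar e_G(t)\,\delta t\ \ge\ (1-3c-o(1))\,T_0 .$$

*Proof sketch.* The mass of $F_t$ must cross the window of Lemma 1, whose width is about $(1-3c)n$. A matrix moment inequality limits its speed to $n/T_0$, even with feedback and noncommuting observables. The mass inside the window bounds the error from below. See SM C.

### D. Staggered Measurement

The preceding argument suggests sending only a fraction $\epsilon$ of the wavefunction across the window at a time. The difficulty is to measure one part of a superposition without learning whether the system is in that part. Feedback makes this possible.

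**Theorem 3 (Optimal Forward Process).** *Fix $0\le c<1/3$ and $\eta>0$. Let $\epsilon\to0$ with $1/\epsilon\le\mathrm{poly}(n)$. There is a forward process of duration $T\le(1-3c+\eta)T_0/\epsilon$ and a size $G=2^{cn}\mathrm{poly}(n)$ such that, for every target, the following hold with probability $1-O(\epsilon/n)$:*

*(i) $d_G(\psi_t)\le\epsilon$ simultaneously for all $t\le T$;*

*(ii) $\psi_T$ is within infidelity $\epsilon$ of a uniformly random product state;*

*(iii) only $\mathrm{poly}(n)$ detectors are used.*

*The process starts with a random Clifford unitary and ends with random single-qubit rotations. In between, it adaptively monitors projectors onto prefixes of basis strings.*

*Proof sketch.* We keep a list of live prefixes and monitor their extensions. Each detector is switched off when its signal reaches a threshold, chosen so that a prefix has almost exactly one surviving extension on average. A large group of prefixes therefore keeps a nearly constant share of the norm. We form about $1/\epsilon$ groups and extend them from length $2cn$ to length $(1-c)n$, one group at a time. Waiting groups can be prepared by amplitude amplification, and finished groups are sparse. Omitting the active group costs infidelity about $\epsilon$. See SM D.

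Theorems 2 and 3 give the last two rows of Tab. I. For the lower bound, replace each preparation of the hard target by $O(n^2)$ gates and queries, and increase $c$ slightly. For the upper bound, decrease $\epsilon$ slightly to absorb the failure probability. The lower bound needs only an average over times and trajectories, while the construction controls whole trajectories.

## IV. Conclusion and Discussion

*Summary of contributions.* We found the worst-case black-box exponent for unitary reversal of randomized Pauli diffusion. We also found the optimal trade-off among duration, accuracy and size over all trivializing processes of the form (1).

*Broader implications.* Theorem 3 with $c=0$ has a consequence that involves no oracle. One target-independent process of polynomial duration gives every efficiently preparable state a reverse controller of polynomial size, at a prescribed inverse-polynomial accuracy. The choice of forward process can therefore matter exponentially, before any question of training arises.

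*Limitations and outlook.* The lower bounds are relative to an oracle. They do not cover controllers that match only the endpoints, or those that measure during the reverse process, as in Ref. [5]. The upper bounds do not provide an efficient way to find the circuits, and the degree of the polynomial in Theorem 3 grows as $\eta\to0$. We do not know whether polynomial size can be reached without feedback or with geometrically local observables.

---

# Supplemental Material

Throughout, $n$ is sufficiently large.

## A. The Hard Target and the Spectral Window Bound

We encode Gaussian variables in the biases of bits, as in Ref. [13], and use the polynomial method [14].

### 1. Construction

Let $g\in\mathbb C^N$ have independent standard complex Gaussian entries. Let $D$ be an independent diagonal matrix of uniform random signs, and let $H$ be the $n$-qubit Hadamard transform. For a vector $\phi$, let $\Theta(\phi)\in\mathbb R^{2N}$ list the real and imaginary parts of $HD\phi/n$.

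For each coordinate $j$, draw $N$ independent signs $f(j,1),\dots,f(j,N)$ whose mean is $\Theta(g)_j$, clipped to $[-1,1]$. The oracle lists $D$ and $f$. Define $\hat g$ by

$$\Theta(\hat g)_j=\frac1N\sum_kf(j,k).$$

The hard target is $\psi=\hat g/\|\hat g\|$, or any fixed state if $\hat g=0$.

Each empirical mean has conditional variance at most $1/N$, and clipping contributes $e^{-\Omega(n^2)}$ to the mean squared error. Hence $\mathbb E\|\hat g-g\|^2=O(n^2)$. Also $\mathbb E(1-\|g\|/\sqrt N)^2\le1/N$. Together these give

$$\mathbb E\,\|\psi-g/\sqrt N\|^2=O(n^2/N). \tag{3}$$

To prepare $\psi$, query $f$ in phase on the uniform superposition of all $(j,k)$. Apply a phase $i$ when $j$ labels an imaginary part. Then apply Hadamard gates to that label bit and to the register $k$. The component in which both are zero is $HD\hat g/(2n\sqrt N)$.

With probability $1-O(n^2/N)$, this component has norm at least $1/(4n)$. A flagged component of known norm $a$ can be extracted exactly in $O(1/a)$ rounds of amplitude amplification [15]. Applying $DH$ completes the preparation, with $O(n^2)$ gates and queries in total.

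### 2. Proof of Lemma 1

Put $r_1=2^{x_1}$ and $r_2=2^{x_2}$.

**Step 1: reduction to one component.** For a fixed oracle, define

$$\|\phi\|_G=\Big(\mathbb E_0\max_\rho\|\rho^{1/2}K_t\phi\|^2\Big)^{1/2}.$$

This is a seminorm bounded by $\|\phi\|$, and $1-e_G(t)=\|\psi\|_G^2$. By Eq. (3),

$$1-\bar e_G(t)\le\mathbb E_*\,\mathbb E_{g,D,f}\max_\rho\|\rho^{1/2}A_tg\|^2+2^{-\Omega(n)}.$$

In this expression $A_t$ is independent of $(g,D,f)$, so fix $A=A_t$. Let $P$ project onto the eigenvectors of $A^\dagger A$ with indices $r_1<i\le r_2$. Let $w$ be the sum of their eigenvalues, so that $\mathbb E_*w=F_t(x_2)-F_t(x_1)$. Then $\|AP\|^2\le1/r_1$, and

$$\|\rho^{1/2}Ag\|\le\|A(1-P)g\|+\|\rho^{1/2}APg\|.$$

The first term has mean square $1-w$.

Write $g=g_0+g_1$, with independent Gaussian summands of covariances $1-P/2$ and $P/2$. Then $Pg=Pg_0+g_1$. Exchanging $Pg_0$ and $g_1$ preserves $g$ and the joint law. It therefore suffices to prove

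$$\mathbb E\max_\rho\langle u|\rho|u\rangle\le2^{-\Omega(n)},\qquad u=Ag_1. \tag{4}$$

**Step 2: a net and a good event.** A circuit of size $G\le N$ touches $O(nG)$ qubits. Specify its wiring, and round each two-qubit gate to accuracy $N^{-2}$. This gives a net of at most $e^m$ circuits, with an integer $m=\Theta(n^2G)$. The net approximates every circuit within $1/N$, for every oracle. We may thus restrict Eq. (4) to the net.

Put $R=\sqrt{N/r_2}\ge G\,2^{\delta n/2}$. Let $\mathcal A$ be the event

$$\|u\|\le1,\qquad\|g_1\|^2\le r_2,\qquad\|\Theta(g_0)\|_\infty\le\tfrac12,\qquad\|\Theta(g_1)\|_\infty\le\tfrac1{2R}.$$

By Chebyshev's inequality, the first two conditions fail with probabilities at most $1/r_1$ and $1/r_2$. The third fails with probability at most $4Ne^{-n^2/4}$.

Given $g_1$ satisfying the second condition, each coordinate of $\Theta(g_1)$ is a linear combination of the signs in $D$. Its squared coefficients sum to at most $(nR)^{-2}$. By Hoeffding's inequality, the fourth condition then fails with probability at most $4Ne^{-n^2/8}$.

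Since $\mathbb E\|u\|^4\le1$, the complement of $\mathcal A$ contributes $2^{-\Omega(n)}$ to Eq. (4).

**Step 3: a bounded polynomial.** Fix a circuit in the net. Let $\rho_y$ be its output when the oracle is generated from $g_0+yg_1$ in place of $g$. Set

$$Q(y)=\mathbb E\big[1_{\mathcal A}\,\langle u|\rho_y|u\rangle^m\big],\qquad|y|\le R .$$

The output amplitudes have degree at most $G$ in the signs $f$. On $\mathcal A$ no clipping occurs, so the means of these independent signs are affine in $y$. Hence $Q$ is a polynomial of degree at most $2mG$, with values in $[0,1]$ on $[-R,R]$.

Bernstein's growth inequality states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(|y|+\sqrt{1+|y|^2})^d\le e^{d|y|}$ at every complex $y$. After rescaling,

$$|Q(y)|\le e^{2m}\quad\text{for complex }|y|\le R':=2^{\delta n/2}. \tag{5}$$

**Step 4: values near zero.** Let $0\le y\le N^{-1/2}$, and condition on $g_1$ with $\|g_1\|^2\le r_2$. The density of the law of $g_0+yg_1$ relative to that of $g_0$ has second moment $\exp(4y^2\|g_1\|^2)\le e^4$. Drop the other conditions in $\mathcal A$ and apply Cauchy–Schwarz:

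$$Q(y)\le e^2\big(\mathbb E\langle u|\rho_0|u\rangle^{2m}\big)^{1/2}.$$

The state $\rho_0$ is independent of $u$. The overlap of $u$ with a fixed unit vector is a complex Gaussian of variance at most $1/r_1$. By convexity, the last expectation is at most $(2m)!\,r_1^{-2m}$. Since $m/r_1=O(n^2)2^{-\delta n}$,

$$Q(y)\le e^2(2m/r_1)^m\le2^{-\delta nm/2}. \tag{6}$$

**Step 5: extrapolation to $y=1$.** Let $I$ interpolate $Q$ at the $\ell=\lfloor\delta m/2\rfloor$ nodes $y_j=j/(\ell\sqrt N)$, for $1\le j\le\ell$. Lagrange's formula and Eq. (6) give

$$|I(1)|\le2^{-\delta nm/2}\sum_{j=1}^{\ell}\frac{(\ell\sqrt N)^{\ell-1}}{(j-1)!\,(\ell-j)!}\le2^{-\delta nm/2}(2e\sqrt N)^\ell=2^{-\Omega(nm)}.$$

Hermite's remainder formula and Eq. (5) give

$$|Q(1)-I(1)|=\bigg|\oint_{|y|=R'}\frac{Q(y)}{y-1}\prod_j\frac{1-y_j}{y-y_j}\,\frac{dy}{2\pi i}\bigg|\le\frac{2e^{2m}}{(R'-1)^{\ell}}=2^{-\Omega(nm)}.$$

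So $Q(1)\le2^{-\Omega(nm)}$ for every circuit in the net. By Jensen's inequality,

$$\mathbb E\Big[1_{\mathcal A}\max_{\text{net}}\langle u|\rho|u\rangle\Big]\le\Big(\sum_{\text{net}}Q(1)\Big)^{1/m}=2^{-\Omega(n)}.$$

This proves Eq. (4) and the lemma. ∎

## B. Randomized Pauli Measurement

### 1. The single-qubit entropy

The single-qubit process was studied in Ref. [16]; we derive the form needed here. In the time variable $s$, its Kraus operator obeys $dk=(\frac12\boldsymbol\sigma\cdot d\mathbf Y-\frac38ds)k$. Itô's formula gives $\det k^\dagger k=e^{-3s}$, so we can write the eigenvalues of $k^\dagger k$ as $e^{-3s/2\pm r}$.

The martingale $\frac12\mathrm{Tr}\,k^\dagger k=e^{-3s/2}\cosh r$ has increments $e^{-3s/2}\sinh r\,dw$, where $w$ is a Wiener process. Thus $dr=dw+\coth r\,ds$ under $\mathbb E_0$. Passing to $\mathbb E_*$ adds the drift $\tanh r$, for a total of $2\coth2r$.

The diffusion with this drift, started at zero, is the length of a three-dimensional Brownian motion with a constant drift of magnitude $2$ [17]. This gives Eq. (2).

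### 2. Two preparation routines

Both routines restore their ancillas and have error at most $1/N$.

**(P1)** A state with $r$ nonzero amplitudes can be prepared with $r\,\mathrm{poly}(n)$ gates [18].

**(P2)** Let $W$ be a polynomial-size circuit. Let $\Delta\ge0$ be diagonal, and suppose a polynomial-size circuit computes the entries of $\Delta/\|\Delta\|$ to accuracy $N^{-10}$. If $a=\|\Delta W\psi\|/\|\Delta\|\ge1/N$, then the normalized state $\Delta W\psi$ can be prepared with size $\mathrm{poly}(n)/a$.

For (P2), prepare $W\psi$, rotate a flag qubit according to the computed entry, uncompute the entry, and apply amplitude amplification [15].

### 3. Proof of Theorem 1

Let $\eta=\delta/4$. Call an eigenvalue *typical* if it lies between $2^{-(S+\eta)n}$ and $2^{-(S-\eta)n}$.

Under $\mathbb E_*$, the matrix $A_t^\dagger A_t$ is a tensor product of independent, identically distributed single-qubit states. Draw an eigenvalue $\lambda$ with probability $\lambda$. Then $-\log_2\lambda$ is a sum of $n$ independent copies of a variable $\xi\ge0$ with $\mathbb E\xi=S$ and $\mathbb E2^{\xi/2}\le\sqrt2$. A Chernoff bound gives, uniformly in $t$,

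$$\mathbb E_*\sum_{\text{atypical}}\lambda_i\le2^{-\Omega(n)}. \tag{7}$$

**Part (b).** Take $x_1=(S-2\eta)n$ and $x_2=(S+\eta)n$. Every typical eigenvalue has index at most $2^{x_2}$, so $F_t(x_2)\ge1-2^{-\Omega(n)}$. Typical eigenvalues contribute at most $2^{-\eta n}$ to $F_t(x_1)$, so $F_t(x_1)\le2^{-\Omega(n)}$. Lemma 1, applied with $\delta/2$, gives the claim.

**Part (a).** Put $B=\sqrt NA_t$, so that $\mathbb E_\psi[\,\cdot\,]=\mathbb E_*[\|B\psi\|^2\,\cdot\,]$. Let $\Pi$ project onto the typical eigenvectors. The vectors $B\Pi\psi$ and $B(1-\Pi)\psi$ are orthogonal.

Under $\mathbb E_*$, the single-qubit eigenbases are uniformly random and independent of each other and of the eigenvalues. Each product eigenvector therefore has mean squared overlap $1/N$ with $\psi$, given the eigenvalues. So $\mathbb E_*\|B(1-\Pi)\psi\|^2$ equals the left side of Eq. (7), for every $\psi$.

Records with $\|B\Pi\psi\|^2<2^{-\eta n}$ add at most a further $2^{-\eta n}$ to the mean infidelity. It remains to prepare the normalized vector $B\Pi\psi$ for the other records.

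Write $B\Pi=W'\Delta W$, where $W$ and $W'$ are products of single-qubit unitaries. The diagonal matrix $\Delta$ has at most $2^{(S+\eta)n}$ nonzero entries, and $\|\Delta\|^2\le2^{(1-S+\eta)n}$. Its entries are efficiently computable from the single-qubit eigenvalues. To decide typicality with finite precision, we may round their logarithms to multiples of $1/n$ in the definition of $\Pi$. This changes the thresholds by a factor of at most two and preserves Eq. (7).

Routine (P1) now costs $2^{(S+\eta)n}\mathrm{poly}(n)$, and (P2) costs $2^{(1-S+2\eta)n/2}\mathrm{poly}(n)$. The smaller of the two is at most $2^{(c(s)+\delta)n}$. ∎

## C. A Speed Limit and the General Trade-off

Purification rates under feedback have been studied through the impurity and its moments [19,20]. We need a bound on the whole spectrum.

**Lemma 2.** *Let $0<\beta\le1$ and $b=\beta(1+\beta)^2n$. For every forward process, every $x\ge0$ and every $0\le h\le\beta T_0$,*

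$$F_{t+h}(x)\le F_t(x+b)+2^{-\beta^3n}.$$

*Proof.* Put $\alpha=1+\beta$. Condition on the history up to time $t$, and let $J_\tau=K_{t+\tau}K_t^{-1}$. We first show that, for every $\sigma\ge0$,

$$\mathbb E_0\mathrm{Tr}(J_h\sigma J_h^\dagger)^\alpha\le e^{2\alpha\beta\gamma h}\,\mathrm{Tr}\,\sigma^\alpha. \tag{8}$$

By continuity, assume $\sigma>0$. The matrix $\Sigma=\sigma^{1/2}J^\dagger J\sigma^{1/2}$ has the same eigenvalues $\mu_i$ as $J\sigma J^\dagger$, and unitary kicks do not change it. Write $J\sigma^{1/2}=U\Sigma^{1/2}$ with $U$ unitary, and put $L'_a=U^\dagger L_aU$. Then

$$d\Sigma=2\sum_a\Sigma^{1/2}L'_a\Sigma^{1/2}\,dY_a .$$

By Itô's formula in the eigenbasis of $\Sigma$, the drift of $\mathrm{Tr}\,\Sigma^\alpha$ is

$$2\alpha\sum_{a,i,j}\frac{\mu_i^\beta-\mu_j^\beta}{\mu_i-\mu_j}\,\mu_i\mu_j\,|(L'_a)_{ij}|^2,$$

where the quotient is read as a derivative when $\mu_i=\mu_j$. With $\vartheta=\frac12\ln(\mu_i/\mu_j)$,

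$$\frac{\mu_i^\beta-\mu_j^\beta}{\mu_i-\mu_j}\,\mu_i\mu_j=(\mu_i\mu_j)^{\alpha/2}\,\frac{\sinh\beta\vartheta}{\sinh\vartheta}\le\beta\,\frac{\mu_i^\alpha+\mu_j^\alpha}2 .$$

The drift is therefore at most $2\alpha\beta\,\mathrm{Tr}(\Sigma^\alpha\sum_aL_a'^2)\le2\alpha\beta\gamma\,\mathrm{Tr}\,\Sigma^\alpha$. Grönwall's inequality gives Eq. (8).

Now write $A_tA_t^\dagger=\sigma'+\sigma$, where $\sigma'$ contains the eigenvalues with index at most $2^{x+b}$. Since $\lambda_i\le1/i$, we have $\mathrm{Tr}\,\sigma^\alpha\le2^{-\beta(x+b)}$. By subadditivity and Hölder's inequality, the sum of the $\lfloor2^x\rfloor$ largest eigenvalues of $J_hA_tA_t^\dagger J_h^\dagger$ is at most

$$\mathrm{Tr}(J_h\sigma'J_h^\dagger)+2^{x\beta/\alpha}\big(\mathrm{Tr}(J_h\sigma J_h^\dagger)^\alpha\big)^{1/\alpha}.$$

Average over the new record with $\mathbb E_0$, and then over the history with $\mathbb E_*$. The eigenvalue sum averages to $F_{t+h}(x)$, and the first term averages to $F_t(x+b)$. By Jensen's inequality and Eq. (8), the second term averages to at most

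$$2^{-\beta b/\alpha}e^{2\beta\gamma h}\le2^{-\beta^2(1+\beta)n+\beta^2n}=2^{-\beta^3n}.\qquad∎$$

### Proof of Theorem 2

Fix $\beta>0$ and put $x_1=(c+\beta)n$ and $x_2=(1-2c-\beta)n$. Take $\beta$ small enough that $x_1<x_2-b$.

We first show that $F_T(x_1)\to1$. For a Haar-random target $g/\|g\|$, the mean fidelity of $\psi_T$ with the nearest product state equals

$$\mathbb E_*\mathbb E_g\max_{\phi\text{ product}}|\langle\phi|A_Tg\rangle|^2 .$$

Split $g$ at eigenvalue index $2^{x_1}$. After applying $A_T$, the leading part has mean squared norm $F_T(x_1)$. For the remaining part, each overlap is Gaussian with variance at most $2^{-x_1}$. Product states have a $1/N$-net of size $e^{O(n^2)}$, so the largest such overlap has mean square $O(n^22^{-x_1})=o(1)$. The process is trivializing, which forces $F_T(x_1)\to1$.

Extend the process past $T$ with all detectors off, and define

$$\Phi_t=\int_{x_1}^{x_2-b}F_t(x)\,dx,\qquad w_t=F_t(x_2)-F_t(x_1).$$

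Then $\Phi_t=(1-o(1))(x_2-x_1-b)$ for $t\ge T$. Let $h=(\beta-o(1))T_0$ be the largest multiple of $\delta t$ not exceeding $\beta T_0$. Since $F_0(x)\le2^{x-n}$, Lemma 2 gives $\Phi_t=o(1)$ for $t\le h$.

Integrating Lemma 2 over $x$, and using that $F_t(x)$ increases with $x$, we obtain

$$\Phi_{t+h}-\Phi_t\le b\,w_t+n2^{-\beta^3n}.$$

Multiply by $\delta t$ and sum over the grid. The left side telescopes to $h(\Phi_T-o(1))$. Since $T\le\mathrm{poly}(n)T_0$,

$$\sum_tw_t\,\delta t\ge\bigg(\frac{1-3c-2\beta-\beta(1+\beta)^2}{(1+\beta)^2}-o(1)\bigg)T_0 .$$

Lemma 1 gives $\bar e_G(t)\ge w_t-2^{-\Omega(n)}$. Let $n\to\infty$ and then $\beta\to0$. ∎

## D. The Staggered Process

The elementary step uses orthogonal signals with a threshold stopping rule, as in sequential decision feedback on the Gaussian channel [21].

### 1. Definition

Choose a constant $0<\kappa<1$ with $(1+\kappa)^2(1-3c)<1-3c+\eta$. Set

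$$\nu=\epsilon^2/n,\qquad M=\lceil(1+\kappa)/\epsilon\rceil .$$

Let $q=2^k$ be the least power of two with $q^{-\kappa^2/8}\le\nu^2/n$. Let $N_0=2^{\ell_0}$ be the least power of two such that $N_0\ge nM/\nu^3$ and $k$ divides $n-\ell_0$. Both $q$ and $N_0$ are polynomial in $n$.

The *levels* are the lengths $\ell_j=\ell_0+jk\le n$. Prefixes of length $\ell_0$ are called *roots*, and all roots are initially *live*. Divide the roots into $M$ groups of size at most $\lceil N_0/M\rceil$. A string belongs to the group of its root. Let $P_v$ project onto the strings with prefix $v$.

To *refine* a live prefix, monitor $L_v=\sqrt\gamma P_v$ for each of its $q$ extensions $v$ to the next level, during a slot of length

$$h=\frac{(1+\kappa)\ln q}{2\gamma}=(1+\kappa)\frac knT_0 .$$

After time $\tau$ in the slot, the unnormalized weights under $v$ have been multiplied by

$$Z_v=\exp\big(2\sqrt\gamma\,Y_v-2\gamma\tau\big).$$

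Switch detector $v$ off as soon as $Z_v=q$. At the end of the slot, the extensions that reached $q$ replace their parent as live prefixes. The other extensions, and all strings under them, are *dead* and are never monitored again. In each of its slots, a group refines all its live prefixes at once. Active detectors have orthogonal ranges, so the constraint in Eq. (1) holds.

Let $\ell_-$ be the largest level not exceeding $\max\{2cn,\ell_0\}$. Let $\ell_+$ be the smallest level that is at least $(1-c)n$. The process has four stages.

1. Apply a uniformly random Clifford unitary $W$, and refine all groups together to level $\ell_-$.
2. Refine the groups from $\ell_-$ to $\ell_+$, one group after another.
3. Refine all groups together to level $n$.
4. Monitor $\sqrt\gamma|z\rangle\langle z|$ for every live string $z$ for time $T_0$, without stopping. Then apply independent Haar-random single-qubit rotations.

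Stages 1, 3 and 4 take $O(T_0)$. Stage 2 takes at most $M(1+\kappa)(1-3c+2k/n)T_0$. Since $\epsilon\to0$, the total is at most $(1-3c+\eta)T_0/\epsilon$.

### 2. Stability of the weights

In stages 1–3, $K_t=\Lambda_t^{1/2}W$. Here $\Lambda_t$ is diagonal, and $\Lambda_t(z)$ is the product of the $Z_v$ over the monitored prefixes of $z$. Under $\mathbb E_0$, each $\Lambda_t(z)$ is a bounded martingale of mean one, independent of $W$. Put $p_z=|\langle z|W\psi\rangle|^2$, and call $p_z\Lambda_t(z)$ the *weight* of $z$. The next three estimates are under $\mathbb E_0$.

**Dead weight.** Let $\zeta=\mathbb E_0[Z_v;\ v\text{ dies}]$ for one refinement. Tilting by $Z_v$ gives $\ln Z_v$ drift $2\gamma$ and variance $4\gamma$ per unit time, until it is stopped. Hence

$$\zeta\le\Pr\big[\mathcal N(2\gamma h,4\gamma h)<\ln q\big]\le q^{-\kappa^2/8}\le\nu^2/n .$$

The total dead weight never decreases, and its final mean is at most $n\zeta\le\nu^2$. It exceeds $\nu$ with probability at most $\nu$.

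**Number of prefixes.** Since $\mathbb E_0Z_v=1$, each extension survives with probability $(1-\zeta)/q$. A live prefix thus has at most one live extension on average. Except with probability $\nu$, at most $(n+1)N_0/\nu$ prefixes are ever live.

**Group weights.** For a set $\Gamma$ of roots, let $X_\Gamma(t)$ be the total weight under them. This is a martingale of mean $|\Gamma|/N_0$.

If $z$ and $z'$ have different roots, then $\mathbb E_0\Lambda_t(z)\Lambda_t(z')=1$. If $\ell_j$ is the last level at which their prefixes agree, this expectation is at most $q^j$. Indeed, their common factor has mean one and is at most $q^j$, while the remaining factors are conditionally independent with mean one.

The Clifford group is a 2-design [22]. So for a prefix $u$ of length $\ell$, we have $\mathbb E\|P_uW\psi\|^4\le2\cdot4^{-\ell}$. For the same reason, $\mathrm{Var}\,X_\Gamma(0)\le1/N$. Therefore

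$$\mathrm{Var}\,X_\Gamma(t)\le\frac1N+\sum_{j\ge1}q^j\sum_{|u|=\ell_j}\mathbb E\|P_uW\psi\|^4\le\frac{3n}{N_0}.$$

Apply Doob's inequality to each of the $M$ groups and to the set of all roots. Except with probability $6\nu$, all these sets satisfy

$$\big|X_\Gamma(t)-|\Gamma|/N_0\big|\le\nu\quad\text{throughout stages 1–3}.$$

Let $\mathcal G$ be the event that all three estimates hold. The physical law has density $\|K_t\psi\|^2$, which is the total weight and is at least $1-\nu$ on $\mathcal G$. Hence $\mathcal G$ has physical probability at least $(1-\nu)(1-8\nu)$, for every target.

### 3. Proof of Theorem 3

Property (iii) holds on $\mathcal G$, because each live prefix uses at most $q$ detectors.

Fix a trajectory in $\mathcal G$ and any time in stages 1–3. Remove from $K_t\psi$ the dead strings and, in stage 2, the active group. The fraction of the squared norm removed is at most

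$$\frac{1/M+1/N_0+2\nu}{1-\nu}\le\frac{1+o(1)}{1+\kappa}\,\epsilon .$$

The remainder is $\phi_1+\phi_2$. The vector $\phi_1$ lies in groups that have not passed $\ell_-$, and $\phi_2$ lies in groups that have reached $\ell_+$.

We have $\phi_1=\Delta W\psi$, where $\Delta$ is diagonal and is specified by a polynomial list of prefixes and values. Moreover, $\|\Delta\|^2\le2^{\ell_--\ell_0}\le2^{2cn}$. If $\|\phi_1\|^2<\nu$, remove $\phi_1$ as well, at a cost of $o(\epsilon)$. Otherwise (P2) prepares it with size $2^{cn}\mathrm{poly}(n)$.

The vector $\phi_2$ has at most $2^{n-\ell_+}\mathrm{poly}(n)\le2^{cn}\mathrm{poly}(n)$ nonzero amplitudes, so (P1) prepares it within the same bound. A control qubit superposes the two preparations. It can then be uncomputed from the first $\ell_0$ bits, which determine the group. This proves (i) in stages 1–3.

For stage 4, condition on a history in $\mathcal G$ and put $\pi_z=|\langle z|\psi_t\rangle|^2$. The detectors are diagonal, so each $\pi_z$ is a martingale under the physical law. The total probability of dead strings starts below $2\nu$. By the maximal inequality, it stays below $\epsilon/2$ except with probability $4\nu/\epsilon=4\epsilon/n$. Only polynomially many strings are live, so (P1) gives (i) during this stage. The final rotations add $n$ gates.

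Finally, consider distinct live strings $z$ and $z'$. Over stage 4, the physical mean of $\sqrt{\pi_z\pi_{z'}}$ is multiplied by

$$\mathbb E_0\sqrt{Z_zZ_{z'}}=e^{-\gamma T_0}=N^{-1/2}.$$

The total probability of all live strings other than the heaviest is at most $\sum_{z\ne z'}\sqrt{\pi_z\pi_{z'}}$, summed over polynomially many live pairs. By Markov's inequality, it is $2^{-\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.

The state is then within infidelity $\epsilon$ of a basis state. The final rotations turn that basis state into a uniformly random product state, which proves (ii). The failure probabilities sum to $O(\epsilon/n)$. ∎
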